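# Learning Zero-Sum Games from Delayed Best Responses: Delay Is Free up to √d

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines how much feedback delay slows down a player who learns a zero-sum matrix game against a best-responding opponent. The player has $d$ actions and sees each reward vector $m$ rounds late. Without delay, an accurate maximin strategy takes about $d$ rounds to learn, and existing methods pay about $md$ rounds under delay. We prove that the optimal time is $\tilde\Theta(d+m\sqrt d)$ at inverse-polynomial accuracy, when the opponent has polynomially many actions. Hence delays as long as $\sqrt d$ cost nothing beyond logarithmic factors. The upper bound comes from a general result: a convex function with polynomially many affine pieces can be minimized in $\tilde O(\sqrt d)$ batches of $\tilde O(\sqrt d)$ first-order queries. Both the number of batches and the total number of queries are optimal up to logarithms. The algorithm predicts its next position and uses the waiting time to sample around that prediction. We also prove that delay becomes multiplicative again if the opponent returns merely harmful responses instead of best ones.

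## 1 Introduction

A player often has to act many times before learning the outcome of an earlier action. Fujimoto, Abe, and Ariu [1] showed that such a delay breaks optimistic learning in games and that predicting further ahead repairs it. Their social regret is $O(m^2)$ for a delay of $m$ rounds. Later work obtained linear convergence [2] and the optimal regret $\Theta(m+1)$ in smooth zero-sum self-play (see [3] and its references). In these regret bounds, prediction restores the undelayed dependence on the horizon, but the delay remains as a multiplicative factor.

Can prediction remove that factor from the time needed to reach equilibrium? We study this question for a learner whose opponent best responds to its current strategy, a classical protocol for solving games [5]. At accuracy $\varepsilon$, multiplicative weights needs $\tilde O((m+1)/\varepsilon^2)$ rounds [4, 5]. A cutting-plane method [6] that waits for each answer needs $\tilde O((m+1)d)$ rounds. In both bounds, a whole delay window is worth one undelayed round.

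Our contributions are as follows.

- **The unavoidable cost of delay is identified.** Every randomized learner needs $\tilde\Omega(d+m\sqrt d)$ rounds. Against an opponent whose responses are harmful but not necessarily best, it needs $\tilde\Omega(md)$ rounds (Thm. 3).
- **An algorithm attains the lower bound.** It converges in $\tilde O(d+m\sqrt d)$ rounds, using only its own reward vectors and without knowing $m$ (Cor. 7).
- **The work–depth trade-off of piecewise-linear convex optimization is determined.** With $Q$ parallel queries per round, the optimal number of rounds is $\tilde\Theta(d/Q+\sqrt d)$ (Cor. 8).

**Related works:** A delay window resembles a round of parallel queries, a model introduced by Nemirovski [7]. For general Lipschitz convex functions, randomized smoothing gives depth $\tilde O(d^{1/4}/\varepsilon)$ [8]. Bubeck et al. [9] improved this to $\tilde O(d^{1/3}\varepsilon^{-2/3})$, and later work reduced the number of queries [10] and treated the $\ell_\infty$ geometry [11]. None of these bounds is below $d$ when $\varepsilon\le1/d$. Bubeck et al. also proved an $\tilde\Omega(\sqrt d)$ depth lower bound using a curved function, and asked for the optimal work at optimal depth. We answer that question for piecewise-linear functions at high accuracy.

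Several of our ingredients are known. Reusing Gaussian samples at nearby points comes from [9, 10], and querying at a running average comes from anytime online-to-batch conversion [12]. Charging the movement of the Steiner point to the mean width comes from convex body chasing [13]. Rank-one rescaling is familiar from rescaled perceptrons [14], and random stopping is a standard online-to-batch device. Our lower bound uses staggered offsets as in [7]. The new ingredients are a rescaled Steiner point whose total movement is $\tilde O(d)$, and a logarithmic potential whose increase is controlled by few samples however steep the pieces are.

## 2 Setting

The learner has $d$ actions and the opponent has at most $J$. The payoff matrix is unknown, with columns $A_j\in[-1,1]^d$. For a mixed strategy $x\in\Delta^{d-1}$, define
$$
f(x)=\min_j\langle x,A_j\rangle,\qquad V=\max_x f(x),\qquad \mathrm{Gap}(x)=V-f(x).
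$$
Unmarked norms are Euclidean. Tildes hide powers of $\log(dJ/\varepsilon)$, and in lower bounds also of $\log(m+2)$.

### 2.1 Learning with Time Delay

**Definition 1 (Delayed best responses).** In round $t$, the learner plays $x^t\in\Delta^{d-1}$. The reward vector $u^t$ is a column minimizing $\langle x^t,A_j\rangle$. With delay $m$, the strategy $x^{t+1}$ may depend only on $u^1,\dots,u^{t-m}$ and on private randomness.

This is the feedback rule of [1]. The difference is that our opponent best responds instead of learning.

### 2.2 Piecewise-Linear Minimization

Let $\varphi:\mathbb R^d\to\mathbb R$ be a maximum of finitely many affine functions, each with gradient norm at most $1$. A *query* at $y$ returns an affine piece that is active at $y$. A *batch* is a set of queries chosen before any of their answers is seen.

Games reduce to this problem. For $y\in\mathbb R^d$, put
$$
c(y)=\max\Big\{-y_1,\dots,-y_d,\ \frac{1-\sum_i y_i}{d}\Big\},\qquad
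\varphi(y)=\frac1{4d}\max_j\big\langle \mathbf 1-A_j,\ y+c(y)\mathbf 1\big\rangle. \tag{1}
$$
Since $\mathbf 1-A_j\in[0,2]^d$, this is a maximum of at most $J(d+1)$ affine functions with gradient norms at most $(2\sqrt d+2d)/(4d)\le1$. The vector $y+c(y)\mathbf 1$ is nonnegative and has sum at least $1$. Let $p(y)\in\Delta^{d-1}$ be its normalization. One play of $p(y)$ answers a query at $y$, and
$$
4d\,\varphi(y)\ge 1-f(p(y)), \tag{2}
$$
with equality and $p(y)=y$ when $y\in\Delta^{d-1}$.

## 3 Unavoidable Cost of Time Delay

The following game reveals its columns one group at a time.

**Example 2 (Ladder game).** Take disjoint sets $S_1,\dots,S_H$ of the learner's actions. For every $h$ and $j\in S_h$, the opponent has the column $\frac12\big(e_j+\frac{4h}{d}\mathbf 1\big)$.

Call an opponent *$\varepsilon$-harmful* if, whenever $\mathrm{Gap}(x)>\varepsilon$, it returns some column with $\langle x,A_j\rangle<V-\varepsilon$.

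**Theorem 3 (Lower bounds).** Let $d\ge24$, $\varepsilon\le1/d$, and $b=\lceil\log_2(10d(m+1))\rceil$. In each case below, every randomized learner has a game with at most $d$ columns and an opponent for which, with probability at least $9/10$, $\mathrm{Gap}(x^t)>\varepsilon$ for all $t\le T_0$.

(a) The opponent best responds, and $T_0=\max\big\{\lfloor d/(8\log_2d)\rfloor,\ (m+1)\lfloor\sqrt{d/(8b)}\rfloor\big\}$.

(b) The opponent is $\varepsilon$-harmful, and $T_0=(m+1)\lfloor d/(8b)\rfloor$.

*Proof Sketch.* Choose the sets $S_h$ at random. A learner who has not seen $S_h$ puts little mass on one of its actions, and this hides all later groups. Each window therefore reveals at most one group. The offsets consume mass of order $bH^2/d$, which allows $H\approx\sqrt{d/b}$. A harmful opponent needs no offsets, which allows $H\approx d/b$. See Appendix A for the full proof. ∎

**Interpretation of Thm. 3:** A harmful opponent already supplies separating hyperplanes. By part (b), no method that relies on separation alone can use a delay window efficiently. A faster learner must use the fact that best responses come from one concave function.

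## 4 Algorithm

Let $\varphi$ have at most $J$ pieces, and let $\varepsilon\le1/2$. For a sufficiently large absolute constant $C_0$, set
$$
L=\lceil C_0\log(dJ/\varepsilon)\rceil,\quad B=\lceil\sqrt d\rceil,\quad \alpha=\frac1{BL^2},\quad \delta=\frac1{L^2},\quad R=2BL^5,\quad n=4BL^{11}.
$$

For $\Sigma\succ0$, write $\|x\|_\Sigma=\|\Sigma^{-1/2}x\|$ and $\|g\|_\Sigma^*=\|\Sigma^{1/2}g\|$. Let $h_K$ be the support function of a convex body $K$. Its *width* and *Steiner point* are
$$
w(K,\Sigma)=\mathbb E\,h_K(\theta),\qquad s(K,\Sigma)=\mathbb E\,\nabla h_K(\theta)\in K,\qquad \theta\sim\mathcal N(0,\Sigma^{-1}).
$$

The algorithm tests whether a target value $\ell$ can be reached. Its first component keeps track of where that might happen.

**Algorithm 4 (Localizer).** Start from $K=[-2,2]^d$ and $\Sigma=I$. Initially, and whenever $K$ or $\Sigma$ changes, set the *center* $v$ to a point of $K$ with $\|v-s(K,\Sigma)\|_\Sigma\le1$, for instance the Steiner point itself.

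- *Rescaling* (initially and after each cut). While some $g\ne0$ satisfies $h_K(g)-\langle g,v\rangle<2L\|g\|^*_\Sigma$, update
$$
\Sigma^{-1}\leftarrow\Sigma^{-1}+\frac{gg^\top}{L^2\,g^\top\Sigma g}.
$$
- *Processing a query $y$.* If $\varphi(y)\le\ell$, its depth is $0$. Otherwise let $g$ be the returned gradient, put $\beta=\langle g,y\rangle-\varphi(y)+\ell$, and define
$$
\mathrm{dep}(y)=\Big(L+\frac{\langle g,v\rangle-\beta}{\|g\|_\Sigma^*}\Big)_+,
$$
with $\mathrm{dep}(y)=\infty$ if $g=0$. If the depth is positive, *cut*: replace $K$ by $K\cap\{x:\langle g,x\rangle\le\beta\}$. If $K$ now contains no Euclidean ball of radius $\varepsilon$, halt immediately.

The localizer's *cost* is the sum of the depths of its non-halting cuts, plus all distances moved by $v$. Each distance is measured in the norm $\|\cdot\|_\Sigma$ in force after the move.

**Algorithm 5 (Predicted Batch Averaging, PBA).** Given $\ell$, start a localizer and set $\mu=0$. Repeat the following at most $R$ times.

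1. Predict $\hat\mu=(1-\alpha)\mu+\alpha v$. Draw $k$ uniformly from $\{0,\dots,n-1\}$, and draw $y_1,\dots,y_k$ independently from $\mathcal N(\hat\mu,(1+\delta^2)\Sigma)$. Query these points and $\mu$ in one batch.
2. If $\varphi(\mu)\le\ell+\varepsilon$, return $\mu$.
3. Let the localizer process $y_1,\dots,y_k$ in order. If it halts, return "too low".
4. If step 3 cost at most $B$, *accept* the batch: set $\mu\leftarrow(1-\alpha)\mu+\alpha v$ with the updated $v$. Otherwise leave $\mu$ unchanged. The localizer keeps its new state in both cases.

If nothing has been returned after $R$ batches, the test fails.

**Interpretation of PBA:** The center $v$ reacts to every cut, while the queries follow its slow average $\mu$. The center can therefore travel about $\sqrt d$ units before the prediction $\hat\mu$ becomes inaccurate. If a batch costs more than that, it uses up a $1/\sqrt d$ share of the localizer's total budget, up to logarithms. Otherwise the samples were drawn in essentially the right place, and they support a step of size about $1/\sqrt d$. Each outcome can occur only $\tilde O(\sqrt d)$ times.

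## 5 Optimal Work at Optimal Depth

**Theorem 6 (Batched minimization).** Let $\varphi$ be a maximum of at most $J$ affine functions with gradient norms at most $1$. Bisection on $\ell$ with PBA uses $O(\sqrt d\,L^6)$ batches of $O(\sqrt d\,L^{11})$ queries. With probability at least $9/10$, it returns $\hat y$ with
$$
\varphi(\hat y)\le\min_{\|y\|\le1}\hat\varphi(y)+3\varepsilon,
$$
where $\hat\varphi\le\varphi$ is the maximum of the observed pieces.

*Proof Sketch.* The localizer's total cost is at most $dL^5$ (Lem. A1), so few batches are rejected. For accepted batches, we smooth $(\varphi-\ell)_++\varepsilon$, take its logarithm, and average the upper half of its values under $\mathcal N(\mu,\Sigma)$. Rescaling never increases this potential (Lem. A2). An accepted step lowers it by $\alpha/4$, up to an error governed by the depth of a fresh query (Lem. A5). The logarithm makes this error insensitive to the slopes of the pieces (Lem. A3), so $\tilde O(\sqrt d)$ samples control it. See Appendices B–D for the full proof. ∎

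**Remark on computation:** The set $K$ is a polytope with $\tilde O(d)$ facets and $\|\cdot\|_\Sigma$-diameter $\tilde O(d)$ (Appendix B). Averaging polynomially many random linear maximizers therefore gives a valid center with high probability. The rescaling condition need only be checked on facet normals, and the halting condition is a linear program. Thus PBA can be run in real arithmetic with polynomially many linear programs.

## 6 Convergence in Zero-Sum Games

**Corollary 7 (Optimal convergence time).** There is a randomized learner, given $d$, $J$, and $\varepsilon\in(0,1]$ but not $m$, with the following guarantee. With probability at least $9/10$, $\mathrm{Gap}(x^t)\le\varepsilon$ for every $t\ge T$, where
$$
T=O\big(d\log^{17}(2dJ/\varepsilon)+m\sqrt d\,\log^6(2dJ/\varepsilon)\big).
$$
By that time, the learner can also compute a strategy of the opponent that forms an $\varepsilon$-Nash equilibrium with $x^T$.

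*Proof.* Apply Thm. 6 to the function (1) with accuracy $\varepsilon/(12d)$. For each batch, play $p(y)$ for each of its queries $y$, then play arbitrarily until all answers have arrived. A batch takes at most $n+m$ rounds, which gives $T$. Afterwards play $p(\hat y)$ forever.

Let $\hat V\ge V$ be the value of the game restricted to the observed columns. On the simplex, $4d\,\hat\varphi$ is at most one minus the smallest payoff against an observed column. Hence $4d\min_{\|y\|\le1}\hat\varphi\le1-\hat V$, and (2) gives $f(p(\hat y))\ge\hat V-\varepsilon$. A minimax strategy of the restricted game holds the learner to $\hat V$, so the pair has duality gap at most $\varepsilon$. ∎

**Remark on Cor. 7:** For $d\le J\le d^{O(1)}$ and $d^{-O(1)}\le\varepsilon\le1/d$, this matches Thm. 3(a) up to logarithms. The proof also covers time-varying delays bounded by $m$. Independent repetition reduces the failure probability exponentially, because the learner observes the payoff of each candidate.

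**Corollary 8 (Linear parallel speedup).** Let $d(d+1)\le J\le d^{O(1)}$, $d^{-O(1)}\le\varepsilon\le1/(4d^2)$, and $1\le Q\le d^{O(1)}$. For the functions of Thm. 6, finding $y$ with $\varphi(y)\le\min_{\|y'\|\le1}\varphi(y')+\varepsilon$ with probability $9/10$ takes $\tilde\Theta(d/Q+\sqrt d)$ rounds of $Q$ queries.

*Proof.* For the upper bound, split each batch of Thm. 6 into $\lceil n/Q\rceil$ rounds. Conversely, apply an $r$-round algorithm to (1) under delay $m=Q$. By (2), this produces a play with gap at most $4d\varepsilon\le1/d$ within $2Qr+1$ rounds. Thm. 3(a) gives the lower bound. ∎

## 7 Conclusion

Against a best-responding opponent, the time to learn an accurate maximin strategy is $\tilde\Theta(d+m\sqrt d)$. Prediction absorbs delays up to $\sqrt d$, and no learner can absorb substantially longer ones. Equivalently, piecewise-linear convex minimization admits a linear parallel speedup up to $\sqrt d$ processors.

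The logarithmic exponents are large and have not been optimized, so the result is asymptotic, and we report no experiments. The bounds depend on $\log J$ and do not cover arbitrary convex functions. Whether delay is also free for those functions, or for nonlinear monotone games in which every player learns, is not settled here.

## References

[1] Y. Fujimoto, K. Abe, K. Ariu. Learning from delayed feedback in games via extra prediction. NeurIPS, 2025.

[2] Y. Fujimoto, K. Abe, K. Ariu. Linear convergence in games with delayed feedback via extra prediction. arXiv:2602.17486, 2026.

[3] E. Esposito, A. Jacobsen, H. Qiu, A. Ryabchenko, M. Zhang. Optimal learning in games with arbitrary delays: Best-of-both-worlds for self-play and adversarial opponents. arXiv:2611.07773, 2026.

[4] M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. IEEE Trans. Inf. Theory, 2002.

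[5] Y. Freund, R. Schapire. Adaptive game playing using multiplicative weights. Games Econ. Behav., 1999.

[6] P. Vaidya. A new algorithm for minimizing convex functions over convex sets. Math. Program., 1996.

[7] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.

[8] J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optim., 2012.

[9] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.

[10] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. FOCS, 2023.

[11] D. Chakrabarty, A. Graur, H. Jiang, A. Sidford. Parallel submodular function minimization. arXiv:2309.04643, 2023.

[12] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.

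[13] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. SODA, 2020.

[14] J. Dunagan, S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. Math. Program., 2008.

[15] A. Ehrhard. Symétrisation dans l'espace de Gauss. Math. Scand., 1983.

[16] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.

# Appendix

## A Proof of Thm. 3

We fix the learner's random seed and draw the game at random. Averaging then gives a fixed hard game.

**The first term of (a).** Let $S$ be a uniformly random set of $k=\lfloor d/4\rfloor$ actions, with columns $e_j$ for $j\in S$. Then $V=1/k\ge4/d$, so $\mathrm{Gap}(x)\le1/d$ forces $S\subseteq\{j:x_j\ge3/d\}$. That set has at most $d/3$ elements, so a fixed $x$ succeeds with probability at most $3^{-k}$. All feedback lies in $\{e_1,\dots,e_d\}$, so the first $T$ plays range over at most $d^T$ strategies. For $T=\lfloor d/(8\log_2d)\rfloor$, the success probability is at most $2^{d/8}3^{-k}\le3(2/9)^{d/8}<1/10$.

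**The second term of (a).** Let $H=\lfloor\sqrt{d/(8b)}\rfloor$, which we may assume positive. Use Example 2 with uniformly random disjoint sets of size $b$, and break ties by the smallest action index. Giving each $j\in S_h$ the mass $4(H+2-h)/d$ uses total mass at most $8bH^2/d\le1$. Hence $V\ge2(H+2)/d$.

Say that $x$ *misses* $S_h$ if $x_j<4/d$ for some $j\in S_h$. In that case $f(x)<2(h+1)/d$. Thus $\mathrm{Gap}(x)>2/d$, and no column of a later group is a best response.

Divide time into windows of $m+1$ rounds. Consider the modified interaction in which, during window $h$, the opponent best responds among groups $1,\dots,h$ only. The plays of window $h$ then depend only on $S_1,\dots,S_{h-1}$. Each play has at most $d/4$ coordinates of size at least $4/d$, and $S_h$ is drawn from at least $7d/8$ remaining actions. So each play of window $h$ misses $S_h$ with probability at least $1-2^{-b}$.

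A union bound over at most $d(m+1)$ plays shows that, with probability at least $9/10$, this happens throughout the first $H$ windows. On that event, the modified and true interactions coincide.

**Part (b).** Take $H=\lfloor d/(8b)\rfloor$ random groups and the columns $e_j$, so that $V\ge8/d$. The opponent returns $e_j$ for the smallest $j$ with $x_j<4/d$ in the earliest missed group. If no group is missed, it best responds. This opponent is $\varepsilon$-harmful. A play that misses $S_h$ has gap above $4/d$ and receives a column determined by $S_1,\dots,S_h$. The preceding argument applies unchanged. ∎

## B Cost of the Localizer

From now on, $O(\cdot)$ hides absolute constants independent of $C_0$. We write $\mathrm{negl}$ for any quantity bounded by $(dJL/\varepsilon)^{O(1)}e^{-L^2/8}$. For large $C_0$, each such quantity below is at most $e^{-L}$. By Cauchy–Schwarz, a variable with polynomially bounded second moment contributes $\mathrm{negl}$ on an event of probability $O(Je^{-L^2/4})$.

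**Lemma A1 (Total cost).** For any sequence of queries, every rescaling loop terminates, and the localizer's total cost is at most $dL^5$.

*Proof.* We analyze each operation in coordinates where $\Sigma=I$ before it. Let $z$ be standard Gaussian. Gaussian integration by parts gives
$$
\langle s(K),e\rangle=\mathbb E[h_K(z)\langle z,e\rangle]. \tag{A1}
$$
Comparison with a segment gives $\operatorname{diam}K\le\sqrt{2\pi}\,w(K)$. In Steps 1 and 2 we assume $w\le22dL^3$ before the operation. Step 3 verifies this.

**Step 1: A cut.** For $K'\subseteq K$, we have $0\le h_K(z)-h_{K'}(z)\le\|z\|\operatorname{diam}K$. Apply (A1) to a unit vector $e$, and split according to whether $|\langle z,e\rangle|\le L$. This gives
$$
\|s(K)-s(K')\|\le L\,\Delta w+\mathrm{negl},\qquad \Delta w=w(K)-w(K').
$$
So $v$ moves by at most $L\,\Delta w+3$.

**Step 2: A rescaling.** Let $\nu=g/\|g\|$, and translate $K$ so that $h_K(\nu)=0$. The function $\sigma(\theta)=-\langle\nu,\nabla h_K(\theta)\rangle$ takes values in $[0,\operatorname{diam}K]$. The rescaling condition gives
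$$
\mathbb E\,\sigma(z)=-\langle\nu,s(K)\rangle\le2L+1\le3L.
$$
Define $t\le1/(2L^2)$ by $(1+t)^2=1+L^{-2}$. Put $M=I+t\nu\nu^\top$ and $\zeta=\langle\nu,z\rangle$. In the new normalized coordinates the body is $MK$. Let
$$
Y(z)=h_{MK}(z)-h_K(z)=h_K(z+t\zeta\nu)-h_K(z).
$$
Convexity gives $-t\zeta\sigma(z)\le Y(z)\le-t\zeta\sigma(Mz)$.

On the slab $|\langle\nu,\cdot\rangle|\le L$, the density of $Mz$ is at most $e^{1/2}<2$ times that of $z$. Also $|\zeta|\le|\langle\nu,Mz\rangle|$. Therefore
$$
\mathbb E|Y|\le t\,(3L^2+6L^2)+\mathrm{negl}\le5.
$$
So the width increases by at most $5$, and (A1) gives $\|s(MK)-s(K)\|\le5L+\mathrm{negl}$. The old Steiner point has new coordinates $Ms(K)$, which lie within $3Lt$ of $s(K)$. Hence $v$ moves by $O(L)$ in the new norm.

**Step 3: Few rescalings.** The initial width is at most $2d$, and cuts do not increase it. By induction, $w\le2d+5S\le22dL^3$ after $S\le4dL^3$ rescalings.

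Each rescaling multiplies $\det\Sigma^{-1}$ by $1+L^{-2}$. Before halting, $K$ contains a Euclidean ball of radius $\varepsilon$ in the original coordinates. Thus
$$
w\ge\tfrac{\varepsilon}{2}\lambda_{\max}(\Sigma^{-1})^{1/2}\ge\tfrac\varepsilon2(1+L^{-2})^{S/(2d)}.
$$
At $S=4dL^3$ this is at least $\varepsilon e^L/2>22dL^3$, a contradiction. So there are fewer than $4dL^3$ rescalings, and the sum of $\Delta w$ over all cuts is at most $22dL^3$.

**Step 4: Summation.** Before a cut, the center has signed slack less than $L$ in the cutting half-space. If no rescaling follows, the new center has slack at least $2L$. It has then moved by more than $L$, and Step 1 gives $\Delta w\ge1/2$. Hence there are $O(dL^3)$ cuts, and by Steps 1 and 2 the total movement is $O(dL^4)$.

The center chosen immediately after a cut satisfies that cut. Its move is therefore at least $\mathrm{dep}(y)-L$, and the total depth is also $O(dL^4)$. For large $C_0$, the cost is at most $dL^5$. ∎

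## C The Potential

Put $\psi=(\varphi-\ell)_++\varepsilon$. Let $z,\xi$ be independent standard Gaussian vectors, and let $\eta=z+\delta\xi$. Define
$$
F_\Sigma(x)=\mathbb E\,\psi(x+\delta\Sigma^{1/2}\xi),\qquad
U(\mu,\Sigma)=\max_{\Pr(E)=1/2}2\,\mathbb E\big[\mathbf 1_E\log F_\Sigma(\mu+\Sigma^{1/2}z)\big],
$$
where $E$ ranges over events determined by $z$. Thus $U$ is the average of the quantiles of $\log F_\Sigma$ above the median, and $U\ge\log\varepsilon$. We write $\gamma$ and $\Phi$ for the standard normal density and distribution function.

**Lemma A2 (Rescaling is harmless).** If $0\prec\Sigma'\preceq\Sigma$, then $U(\mu,\Sigma')\le U(\mu,\Sigma)$.

*Proof.* Jensen's inequality gives $F_{\Sigma'}\le F_\Sigma$, and the sublevel sets of $F_\Sigma$ are convex. It therefore suffices to show that a closed convex set $C\ne\mathbb R^d$ of mass at least $1/2$ under $\mathcal N(\mu,\Sigma)$ has at least as much mass under $\mathcal N(\mu,\Sigma')$.

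Ehrhard's inequality [15] states that, for a Gaussian measure $P$, convex sets $C_1,C_2$, and $t\in[0,1]$,
$$
\Phi^{-1}\big(P(tC_1+(1-t)C_2)\big)\ge t\,\Phi^{-1}(P(C_1))+(1-t)\,\Phi^{-1}(P(C_2)).
$$
Applied to translates of $C$, it shows that $q(x)=\Phi^{-1}(\mathcal N(x,\Sigma')(C))$ is concave. Let $Z\sim\mathcal N(0,\Sigma-\Sigma')$ and $G=\langle\nabla q(\mu),Z\rangle$. Then
$$
\tfrac12\le\mathcal N(\mu,\Sigma)(C)=\mathbb E\,\Phi(q(\mu+Z))\le\mathbb E\,\Phi(q(\mu)+G)=\Phi\Big(\frac{q(\mu)}{\sqrt{1+\operatorname{Var}G}}\Big).
$$
Hence $q(\mu)\ge0$, and the last expression is at most $\Phi(q(\mu))$. ∎

**Lemma A3 (Steep pieces have bounded weight).** Let $\chi\ge\varepsilon$ be a $1$-Lipschitz maximum of at most $J+1$ affine functions. Put $\bar\chi(z)=\mathbb E_\xi\chi(z+\delta\xi)$ and $W=2\chi+\|\nabla\chi\|$. For every measurable $\lambda:\mathbb R^d\to[0,1]$,
$$
\mathbb E\,\frac{W(\eta)\lambda(\eta)}{\bar\chi(z)}\le80L^5\,\mathbb E\lambda(\eta)+\mathrm{negl}.
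$$

*Proof.* Consider the event that $|\langle\nu,\eta\rangle|\le L$ and $|\langle\nu,\xi\rangle|\le L$ for the unit gradient direction $\nu$ of every nonconstant piece. Its complement has probability $O(Je^{-L^2/4})$. Since $\bar\chi\ge\chi$, we always have $W(\eta)/\bar\chi(z)\le2+(2\|\xi\|+1)/\varepsilon$. So the complement contributes $\mathrm{negl}$.

Condition on $\eta$, where $g=\nabla\chi(\eta)$ exists almost surely. If $g=0$, then $\eta$ minimizes $\chi$ and $W(\eta)/\bar\chi(z)\le2$. Otherwise let $\nu=g/\|g\|$ and $s=\langle\nu,\xi\rangle$. We may assume $|\langle\nu,\eta\rangle|\le L$, and we need only consider $|s|\le L$.

For a fresh Gaussian vector $\xi'$, convexity gives
$$
\chi(z+\delta\xi')\ge\chi(\eta)+\delta\|g\|(\langle\nu,\xi'\rangle-s).
$$
The event $\langle\nu,\xi'\rangle\in[s+1/L,\,s+2/L]$ has probability at least $\gamma(|s|+2/L)/L\ge\gamma(s)/(10L)$. Since $\chi\ge0$,
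$$
\bar\chi(z)\ge\frac{\gamma(s)}{10L}\Big(\chi(\eta)+\frac{\|g\|}{L^3}\Big)\ge\frac{\gamma(s)\,W(\eta)}{10L^4}.
$$

Given $\eta$, the variable $s$ is normal with variance $1/(1+\delta^2)$ and mean $s_0=\delta\langle\nu,\eta\rangle/(1+\delta^2)$, where $|s_0|\le1/L$. Its density on $[-L,L]$ is at most $\sqrt2\,\gamma(s)e^{ss_0}\le4\gamma(s)$. Hence the conditional expectation of $\mathbf 1_{\{|s|\le L\}}W(\eta)/\bar\chi(z)$ is at most $2L\cdot4\cdot10L^4=80L^5$. Multiply by $\lambda(\eta)$ and average. ∎

**Lemma A4 (An accurate prediction suffices).** Suppose $\|\mu'-\hat\mu\|\le L^{-2}$ and $(1-\alpha)I\preceq D\preceq I$. Let $P_0=\mathcal N(\hat\mu,(1+\delta^2)I)$ and $P_1=\mathcal N(\mu',(1+\delta^2)D^2)$. Then $\mathbb E_{P_1}\lambda\le2\,\mathbb E_{P_0}\lambda+\mathrm{negl}$ for every measurable $\lambda$ with values in $[0,1]$.

*Proof.* Diagonalize $D$. Put $a_i=(1-D_i^2)/2\in[0,\alpha]$ and $h=(\mu'-\hat\mu)/\sqrt{1+\delta^2}$. At the point $\mu'+\sqrt{1+\delta^2}\,Dz$,
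$$
\log\frac{dP_1}{dP_0}=\sum_i(-\log D_i-a_i)+\sum_ia_i(1-z_i^2)+\langle Dh,z\rangle+\tfrac12\|h\|^2.
$$
The first sum is at most $2d\alpha^2\le2L^{-4}$. By [16, Lem. 1], for nonnegative $a_i$ the second sum exceeds $2\|a\|\sqrt x$ with probability at most $e^{-x}$. So it is at most $2/L$ except with probability $e^{-L^2}$. The third term is at most $1/L$ except with probability $e^{-L^2/2}$. Outside these events the density ratio is at most $2$. ∎

Put $a=\alpha/(1-\alpha)$. For a given state of the localizer, define the *loss*
$$
\lambda(y)=\min\{1,\ a\cdot\mathrm{dep}(y)\}.
$$
It does not depend on tie-breaking outside a null set, because $\varphi$ is differentiable almost everywhere.

**Lemma A5 (One accepted batch).** Suppose an accepted batch changes $(\mu,\Sigma)$ to $(\mu',\Sigma')$, and $\varphi(\mu')>\ell+\varepsilon$. Let $\bar\lambda$ be the expected loss of the localizer's final state on a fresh point from the batch's sampling distribution. Then
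$$
U(\mu',\Sigma')\le U(\mu,\Sigma)-\frac\alpha4+640L^6\bar\lambda+\mathrm{negl}.
$$

*Proof.* Use coordinates in which $\Sigma=I$. Since $\Sigma\preceq I$ in the original coordinates, $\psi$ remains $1$-Lipschitz. Let $v$ be the final center, $N=(\Sigma')^{1/2}$, and $D=(1-\alpha)I+\alpha N$. These matrices commute and $N\preceq D\preceq I$. Thus $\Sigma'\preceq D^2$, and by Lem. A2 it suffices to bound $U(\mu',D^2)$.

**Step 1: A pointwise inequality.** Put $y_0=\mu+\eta$ and $y=\mu'+D\eta$. Then
$$
y=(1-\alpha)y_0+\alpha(v+N\eta),\qquad y_0-y=a\,(y-v-N\eta).
$$
Let $\chi(\eta)=\psi(\mu'+D\eta)$ and $W=2\chi+\|\nabla\chi\|$. Set $\tilde\lambda(\eta)=1$ if the gradient $g$ of some piece has $\langle g,N\eta\rangle>L\|Ng\|$, and $\tilde\lambda(\eta)=\lambda(y)$ otherwise. We claim that, almost surely,
$$
\psi(y_0)\ge(1+a)\psi(y)-a\varepsilon-W(\eta)\tilde\lambda(\eta). \tag{A2}
$$

If $\varphi(y)\le\ell$, the right side is at most $\varepsilon$. If $\tilde\lambda=1$, it is negative. In the remaining case, let $(g,\beta)$ be the cut at $y$. Convexity gives
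$$
\begin{aligned}
\psi(y_0)&\ge\psi(y)+a\langle g,\,y-v-N\eta\rangle\\
&=\psi(y)+a(\psi(y)-\varepsilon)-a\big(\langle g,v\rangle-\beta+\langle g,N\eta\rangle\big)\\
&\ge(1+a)\psi(y)-a\varepsilon-\|Ng\|\,a\,\mathrm{dep}(y).
\end{aligned}
$$
Here $a\,\mathrm{dep}(y)=\tilde\lambda(\eta)$ and $\|Ng\|\le\|Dg\|\le W(\eta)$, which proves (A2).

**Step 2: Averaging over $\xi$.** Write
$$
F(z)=\mathbb E_\xi\psi(y_0),\qquad F'(z)=\mathbb E_\xi\psi(y),\qquad r(z)=\frac{\mathbb E_\xi[W\tilde\lambda]}{F'(z)}.
$$
The localizer's norm only increases during a batch, so acceptance gives $\|\mu'-\hat\mu\|\le\alpha B=L^{-2}$. The exceptional event in the definition of $\tilde\lambda$ has probability at most $Je^{-L^2/4}$. Lems. A3 and A4 therefore give
$$
\mathbb E\,r\le160L^5\bar\lambda+\mathrm{negl}. \tag{A3}
$$

The convex function $F'$ is at least $F'(0)\ge\psi(\mu')>2\varepsilon$ on a half-space through the origin. Hence we can choose the event $E$ attaining $U(\mu',D^2)$ so that $F'\ge2\varepsilon$ on $E$. On $E$, (A2) gives
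$$
F\ge F'\,(1+a/2-r).
$$

**Step 3: Taking logarithms.** If $z\in E$ and $r\le1/2$, then $1+a/2-r\ge(1+a/2)(1-r)$, so
$$
\log(F'/F)\le-\alpha/4+2r.
$$

For $r>1/2$ we use a crude bound. In the original coordinates $\mu,v\in[-2,2]^d$, so $y$ and $y_0$ are at distance at most $\alpha(4\sqrt d+\|\eta\|)$. Thus $|F'-F|\le1+\alpha\|z\|$. When $\|z\|\le1/\alpha$, this gives
$$
\log(F'/F)\le\log(1+2/\varepsilon)\le L-1\le-\alpha/4+2Lr.
$$
By the same crude bound, the event $\|z\|>1/\alpha\ge L^2\sqrt d$ contributes $\mathrm{negl}$.

Finally, $U(\mu,I)\ge2\,\mathbb E[\mathbf 1_E\log F]$. Therefore
$$
U(\mu',D^2)-U(\mu,I)\le2\,\mathbb E[\mathbf 1_E\log(F'/F)]\le-\frac\alpha4+4L\,\mathbb E\,r+\mathrm{negl},
$$
and (A3) completes the proof. ∎

## D Proof of Thm. 6

**Step 1: Accepted batches have small expected loss.** Condition on the history before a batch. For the analysis, draw $n$ samples and process all of them, stopping if the localizer halts. The actual batch is the prefix of independent uniform length $k$.

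Let $\mathcal A_j$ be the event that the first $j$ samples cause no halt and cost at most $B$. Let $\lambda_j$ be the loss function after these $j$ samples. Since $y_{j+1}$ is independent of that state,
$$
\mathbb E[\bar\lambda\,\mathbf 1_{\text{accept}}]\le\frac1n\,\mathbb E\sum_{j=0}^{n-1}\mathbf 1_{\mathcal A_j}\lambda_j(y_{j+1})\le\frac{aB+1}{n}\le\frac2n.
$$
For the middle inequality, note that the events $\mathcal A_j$ decrease. The terms for which $\mathcal A_{j+1}$ holds involve total depth at most $B$. At most one other term is nonzero, and it is at most $1$.

Let $Z$ be the sum of $\bar\lambda$ over the accepted batches of one test. Then $\mathbb EZ\le2R/n=L^{-6}$.

**Step 2: A test rarely fails.** Assume $\ell\ge\varphi(0)-1$, so $\psi(0)\le2$. By Jensen's inequality, the initial potential is at most $\log(4+4\sqrt d)\le\log\varepsilon+L$.

Suppose the test fails. By Lem. A1, at most $dL^5/B\le BL^5$ batches are rejected. So at least $BL^5-1$ of the first $R-1$ batches are accepted. Each of these has $\varphi(\mu')>\ell+\varepsilon$, since otherwise the next batch would have returned $\mu'$. Summing Lem. A5 over them, and using Lem. A2 for rejected batches, we obtain
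$$
0\le L-\frac\alpha4(BL^5-1)+640L^6Z+R\cdot\mathrm{negl}.
$$
Since $\alpha BL^5=L^3$, this forces $Z\ge L^{-4}$ for large $C_0$. By Markov's inequality, the test fails with probability at most $L^{-2}$.

**Step 3: Bisection.** The answer "too low" implies $\min_{\|y\|\le1}\hat\varphi(y)>\ell-\varepsilon$. Otherwise the ball of radius $\varepsilon$ around a minimizer would lie in the initial cube and satisfy every cut.

First query $0$, and set $\hat y=0$ and $\ell_-=\varphi(0)-1$. The piece returned at $0$ shows that $\ell_-\le\min_{\|y\|\le1}\hat\varphi$.

While $\varphi(\hat y)-\ell_->3\varepsilon$, run PBA with $\ell=(\varphi(\hat y)+\ell_-)/2$. If it returns a point, make that point $\hat y$. If it returns "too low", set $\ell_-=\ell-\varepsilon$. If it fails, stop.

The lower bound $\ell_-$ stays valid and never decreases, so Step 2 applies to every test. Each successful test at least halves $\varphi(\hat y)-\ell_--2\varepsilon$. Hence there are at most $\lceil\log_2(1/\varepsilon)\rceil\le L$ tests, and all of them succeed with probability at least $1-1/L\ge9/10$. The algorithm uses at most $1+LR=O(\sqrt d\,L^6)$ batches, each with at most $n=O(\sqrt d\,L^{11})$ queries. ∎
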